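# The Cost of Arbitrary Subgradients in Projection Algorithms for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In this paper, we determine the value of the subgradient selection step in a projection algorithm of Thang (2023). We consider unconstrained equilibrium problems that are pseudomonotone with respect to their solution set and whose diagonal subdifferential is $L$-Lipschitz in the Hausdorff metric. Suppose that a solution has norm at most $R$, and that we seek a point with a subgradient of norm at most $\varepsilon$. With the selection step, the optimal dimension-free number of oracle calls is of order $(LR/\varepsilon)^2$. If the oracle returns an arbitrary subgradient, it is of order $(LR/\varepsilon)^4$, even for randomized algorithms. For subdifferentials of dimension at most $k$ and diameter at most $D\le LR$, the loss factor is $1+\min\{k,D^2/\varepsilon^2\}$, up to one logarithm. If the bifunction is pseudomonotone on the whole space, every diagonal subdifferential lies on a ray, and $O((LR/\varepsilon)^2)$ arbitrary subgradients suffice.

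**Keywords:** *equilibrium problem, subgradient, projection, pseudomonotone, Hausdorff distance, oracle complexity*

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. We consider the equilibrium problem (Blum & Oettli, 1994)

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{EPs}$$

Here $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$, and each $f(x,\cdot)$ is convex and subdifferentiable on $H$. We write $F(x)$ for the subdifferential of $f(x,\cdot)$ at $x$, and $\rho$ for the Hausdorff distance.

Continuing (Van Thang, 2022), Thang (2023) solves pseudomonotone problems (EPs) under the condition

$$\rho(F(x),F(y))\le L\|x-y\|\quad\forall x\in H,\ y\in C. \tag{1}$$

At an inertial point $w$, the algorithm takes $U_w\in F(w)$ and computes $y=\Pi_C(w-\xi U_w)$. Its Step 4 then asks for

$$U_y\in F(y)\quad\text{with}\quad\|U_y-U_w\|\le L^*\|w-y\|, \tag{2}$$

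where $L^*>L$. Such a vector exists by (1), and one can find it by projecting $U_w$ onto $F(y)$. An ordinary subgradient routine, however, returns an element of $F(y)$ over which the user has no control.

Two improvements therefore suggest themselves. The first is to drop (2). The second is to weaken pseudomonotonicity, which enters the convergence proof only through inequality (12) of that paper, that is, through $f(y,x^*)\le0$ for solutions $x^*$. We show that, for $C=H$, either improvement can be made with $O((LR/\varepsilon)^2)$ oracle calls, and that making both squares this number.

More precisely, let $C=H$, let a solution have norm at most $R$, and let $\Lambda=(LR/\varepsilon)^2$ be large. We seek $x$ with $\operatorname{dist}(0,F(x))\le\varepsilon$, in unrestricted dimension.

- Under the weaker monotonicity assumption, arbitrary subgradients require $\Omega(\Lambda(1+\min\{k,D^2/\varepsilon^2\}))$ calls. Here $k$ and $D\le LR$ bound the dimension and the diameter of the sets $F(x)$ (Theorem 10).
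- This bound is attained up to a constant if $k\ge D^2/\varepsilon^2$, and up to a logarithm in general. With no restriction on the sets, the complexity is $\Theta(\Lambda^2)$ (Theorem 12).
- With (2), the complexity is $\Theta(\Lambda)$. It stays so if the projection onto $F(y)$ is replaced by linear maximization over $F(y)$ (Theorem 13).
- Under full pseudomonotonicity, $O(\Lambda)$ arbitrary subgradients suffice (Theorem 15).

Selections of type (2) also appear in methods for multivalued variational inequalities (Dong et al., 2017). For single-valued operators, the bound $O(\Lambda)$ under the weaker assumption is known (Dang & Lan, 2015). Dimension-dependent polynomial bounds under the Minty condition have been obtained for single-valued Lipschitz operators (Anagnostides et al., 2025) and for set-valued operators with a resolvent oracle (Soleymani et al., 2026).

The closest lower bounds that we know concern stochastic gradients (Arjevani et al., 2023) and Goldstein stationarity of Lipschitz functions (Kornowski, 2026). They do not apply here, because our answers must obey the Minty inequality exactly and must come from sets satisfying (1). Over a distance $\varepsilon/L$ these sets move by at most $\varepsilon$, which may be far less than their diameter. One might therefore expect earlier answers to be reusable. Our construction keeps $m$ large directions fixed and encodes a new string of $m$ signs in each small tilt of the set.

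We use the chain and random-frame method of Carmon et al. (2020); see Hinder et al. (2020) for a related chain under generalized convexity. The counting of signs is a string-guessing argument in the spirit of Braun et al. (2017). The upper bound combines the scheme of combined relaxation (Konnov, 2001), a local cutting-plane search (compare Davis et al., 2022), and accuracy certificates (Nemirovski et al., 2010).

Section 2 fixes the model and collects some tools. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 contains two examples.

## 2. Preliminaries

From now on $C=H$, except in Lemma 14 and Example 1. Each $f(x,\cdot)$ is continuous, so $F(x)$ is nonempty, convex and weakly compact. A point $x$ solves (EPs) exactly when $0\in F(x)$. We write $[t]_+=\max\{t,0\}$, and $\Pi_S$ for the metric projection onto $S$.

**Definition 1.** The bifunction $f$ is called

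(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in H$;

(b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in H$;

(c) *pseudomonotone with respect to its solution set* if $f(y,x^*)\le0$ for all $y\in H$ and all solutions $x^*$.

Clearly (a) implies (b), and (b) implies (c). Property (c) gives the Minty inequality

$$\langle g,y-x^*\rangle\ge0\quad\forall y\in H,\ g\in F(y). \tag{3}$$

**Definition 2.** Let $L,R>0$, $D\in[0,\infty]$ and $k\in\{0,1,\dots,\infty\}$. The class $\mathcal P(L,R,D,k)$ consists of the problems, on arbitrary Hilbert spaces, such that:

(A1) condition (1) holds on $H$;

(A2) $f$ is pseudomonotone with respect to its solution set, and some solution $x^*$ has $\|x^*\|\le R$;

(A3) every $F(x)$ has diameter at most $D$ and affine dimension at most $k$.

**Definition 3.** We consider three oracles.

(a) A *plain oracle* receives $x$ and returns $G(x)$, where $G$ is a fixed but unknown selection of $F$.

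(b) The *nearest-point oracle* receives $(x,u)$ and returns $\Pi_{F(x)}(u)$. It implements (2).

(c) A *support oracle* receives $(x,u)$ and returns a maximizer of $\langle\cdot,u\rangle$ on $F(x)$.

An algorithm knows $H,L,R,D,k,\varepsilon$, may be randomized, and may query any point. It must output $x$ with $\operatorname{dist}(0,F(x))\le\varepsilon$, with probability at least $1/2$, for every problem in the class and every oracle of the given type. The least sufficient numbers of calls are denoted by $Q_{\rm plain}$, $Q_{\rm near}$ and $Q_{\rm supp}$.

Throughout,

$$\Lambda=(LR/\varepsilon)^2,\qquad \bar D=\min\{D,LR\},$$

and $c_0,C_0,C_1$ denote positive absolute constants.

**Lemma 4.** *Assume (A1) and (A2).*

(a) *$F(x^*)=\{0\}$. Hence $\|g\|\le L\|x-x^*\|$ for all $g\in F(x)$.*

(b) *If $\|h\|=1$ and $\langle h,x-x^*\rangle\ge\Delta\ge0$, then*
$$\|x-\Delta h-x^*\|^2\le\|x-x^*\|^2-\Delta^2.$$
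*The hypothesis holds if $h=g/\|g\|$ with $0\ne g\in F(y)$, and $0\le\Delta\le\langle h,x-y\rangle$.*

*Proof.* Let $u\in F(x^*)$. By (1), there are $g_t\in F(x^*-tu)$ with $g_t\to u$ as $t\downarrow0$. By (3), $\langle g_t,u\rangle\le0$, so $u=0$. Part (b) follows by expanding the square and using (3). ∎

**Lemma 5.** *Let $\mu$ be the Gaussian measure $N(0,s^2I)$ on a Euclidean space.*

(a) *(Lovász & Vempala, 2007) Let $P$ be convex with $\mu(P)>0$. A half-space whose boundary contains the $\mu$-centroid of $P$ contains a fraction of $\mu(P)$ between $1/e$ and $1-1/e$.*

(b) *(Šidák, 1967) For finitely many slabs $S_i=\{w:|\langle h_i,w\rangle|\le t_i\}$, we have $\mu(\bigcap S_i)\ge\prod\mu(S_i)$.*

(c) *The $\mu$-centroid of $P$ has norm at most $s\sqrt{2\ln(1/\mu(P))}$.*

(d) *For every Borel set $A$ and every vector $v$, we have $\mu(A)^2\le\mu(A+v)\,e^{\|v\|^2/s^2}$.*

*Proof of (c) and (d).* Let $\bar v$ be the centroid. Jensen's inequality gives $e^{\langle h,\bar v\rangle}\le e^{s^2\|h\|^2/2}/\mu(P)$, and $h=\bar v/s^2$ yields (c).

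For (d), let $\mu_v=N(v,s^2I)$, so that $\mu(A)=\mu_v(A+v)$. Apply the Cauchy–Schwarz inequality and the identity $\int(d\mu_v/d\mu)^2\,d\mu=e^{\|v\|^2/s^2}$. ∎

## 3. Lower bound for arbitrary subgradients

In this section, we construct the difficult problems and count the calls needed to solve them.

Fix an even integer $N\ge2$, an integer $m$ with $0\le m\le N$, and $d>N$. Let $H=\mathbb R^m\times\mathbb R^d$, and let $e_1,\dots,e_m$ be the standard basis of the first factor. The hidden data are orthonormal vectors $b_1,\dots,b_N$ in the second factor and sign vectors $s_1,\dots,s_N\in\{-1,1\}^m$. Set

$$x^*=b_1+\dots+b_N,\qquad B=\{x:\|x\|\le2\sqrt N\}.$$

For $x\in B$, let $p$ be its component in $\mathbb R^m$, and define

$$r=x-x^*,\qquad q_n=\langle x,b_n\rangle,\qquad \omega=\frac{\sqrt m}{\max\{\|r\|^2,N/16\}},$$

$$z_n=\min\{1,[2-2q_n]_+\},\qquad c_n=\Big[1-\Big(\sum_{l<n}z_l^2\Big)^{1/2}\Big]_+,\qquad a_n=z_nc_n.$$

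Thus $z_n=1$ if $q_n\le1/2$, and $z_n=0$ if $q_n\ge1$.

For $1\le i\le m$ and $\sigma=\pm1$, define on $B$

$$V_{i,\sigma}(x)=\omega\big(\sigma\|r\|^2e_i+[-\sigma p_i]_+\,r\big)-\sum_{n=1}^N(1-\sigma s_{n,i})\,a_nb_n+\frac{1-z_N}{\sqrt N}\,r. \tag{4}$$

If $m=0$, we use a single field, obtained from (4) by putting $\omega=\sigma=0$. For $x\in H$, write $\bar x=\Pi_B(x)$ and set

$$U_{i,\sigma}(x)=V_{i,\sigma}(\bar x)+9(x-\bar x),\qquad f(x,y)=\max_{i,\sigma}\langle U_{i,\sigma}(x),y-x\rangle. \tag{5}$$

Then $f$ is continuous, and $F(x)$ is the convex hull of the vectors $U_{i,\sigma}(x)$.

**Lemma 6.** *The map $x\mapsto a=(a_1,\dots,a_N)$ is $6$-Lipschitz on $B$, and $\|a\|^2\le2$. If $z_n=1$ for some $n$, then $a_l=0$ for all $l>n$, and $\|a\|^2\ge1/6$.*

*Proof.* Put $S_n=\sum_{l\le n}z_l^2$. Since $c_n>0$ means $S_{n-1}<1$, we have

$$\sum_{n:\,c_n>0}z_n^2\le2. \tag{6}$$

This bounds $\|a\|$.

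Take a second point $x'$, and note that $|c_n-c_n'|\le\|z-z'\|$. If $c_n\ge c_n'$, write

$$a_n-a_n'=c_n'(z_n-z_n')+z_n(c_n-c_n').$$

The last term vanishes unless $c_n>0$. If $c_n<c_n'$, exchange the two points. Using (6) at both points, we get

$$\|a-a'\|\le\|z-z'\|+2\|z-z'\|\le6\|x-x'\|.$$

If $z_n=1$, then $c_l=0$ for $l>n$, and $S_N\ge1$. Therefore

$$\|a\|^2=\sum_l(S_l-S_{l-1})\big[1-\sqrt{S_{l-1}}\big]_+^2\ge\int_0^1(1-\sqrt t)^2\,dt=\frac16.\qquad∎$$

**Lemma 7.** *Each $U_{i,\sigma}$ is $60$-Lipschitz and satisfies $\langle U_{i,\sigma}(x),x-x^*\rangle\ge0$, with strict inequality outside $B$. Each $F(x)$ has diameter at most $7\sqrt m$ and affine dimension at most $m+1$.*

*Proof.* We estimate the three terms of (4) on $B$, where $\|r\|\le3\sqrt N$.

In the first term, the bracket has norm at most $2\|r\|^2$. Almost everywhere, its derivative has norm at most $4\|r\|$, and $\|\nabla\omega\|\le2\omega/\|r\|$. So the first term has norm at most $2\sqrt m$, and its derivative has norm at most

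$$8\omega\|r\|\le32\sqrt{m/N}\le32.$$

By Lemma 6, the second term is $12$-Lipschitz and has norm at most $2\sqrt2$. The third term is $7$-Lipschitz and has norm at most $3$.

Hence $V_{i,\sigma}$ is $51$-Lipschitz, and $\|V_{i,\sigma}\|\le8\sqrt N$. Since $\Pi_B$ and $I-\Pi_B$ are nonexpansive, $U_{i,\sigma}$ is $60$-Lipschitz.

For $x\in B$,

$$\langle V_{i,\sigma}(x),r\rangle=\omega\|r\|^2[\sigma p_i]_++\sum_n(1-\sigma s_{n,i})a_n(1-q_n)+\frac{1-z_N}{\sqrt N}\|r\|^2. \tag{7}$$

Every term is nonnegative, because $a_n>0$ implies $q_n<1$. For $x\notin B$, put $t=\|x-\bar x\|>0$. Applying (7) at $\bar x$ gives

$$\langle U_{i,\sigma}(x),x-x^*\rangle\ge-8\sqrt N\,t+9t(\|x\|-\sqrt N)>0.$$

If $m=0$, then $F(x)$ is a singleton. If $m\ge1$, two of the fields differ by at most $4\sqrt m+2\sqrt2\le7\sqrt m$. Finally, up to a common translation, all the vectors $V_{i,\sigma}(x)$ lie in the span of $r$ and the $m$ vectors $\omega\|r\|^2e_i+\sum_ns_{n,i}a_nb_n$. ∎

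Define

$$\Omega=\{x\in B:\ q_n\le1/2\ \text{ for all }n>N/2\}.$$

**Lemma 8.** *The point $x^*$ is the only solution of the problem (5). If $\bar x\in\Omega$, then $\operatorname{dist}(0,F(x))>1/40$.*

*Proof.* Let $x\in B$ and $r\ne0$. Every $u\in F(x)$ has the form $u=u_0+tr$, where $t\ge0$ and

$$u_0=\omega\|r\|^2v-\sum_n(1-\langle s_n,v\rangle)a_nb_n,\qquad v\in\mathbb R^m,\quad\|v\|_1\le1.$$

Since $|\langle s_n,v\rangle|\le1$, we have

$$\langle u_0,r\rangle\ge\omega\|r\|^2\langle v,p\rangle\ge-\|u_0\|\|p\|.$$

Minimizing $\|u_0\|^2-2t\|u_0\|\|p\|+t^2\|r\|^2$ over $t$, we obtain

$$\|u\|^2\ge\|u_0\|^2\big(1-\|p\|^2/\|r\|^2\big). \tag{8}$$

All the fields vanish at $x^*$, so $x^*$ is a solution. By Lemma 7, there is no solution outside $B$. Let $x\in B$ and $x\neq x^*$.

- If $q_N>1/2$, then (7) is positive for every field, so $0\notin F(x)$.
- If $q_N\le1/2$, then $\|p\|<\|r\|$, and $a\ne0$ by Lemma 6. Thus $u_0\ne0$, whether or not $v=0$, and (8) gives $0\notin F(x)$.

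Now let $x\in\Omega$. Then $\|r\|^2-\|p\|^2\ge N/8$ and $\|p\|^2\le4N$. Hence $\omega\|r\|^2=\sqrt m$ and $1-\|p\|^2/\|r\|^2\ge1/33$.

If $\sqrt m\|v\|\ge1/2$, then $\|u_0\|\ge1/2$. Otherwise $|\langle s_n,v\rangle|\le1/2$ for all $n$, and so $\|u_0\|^2\ge\|a\|^2/4\ge1/24$. In both cases (8) gives $\|u\|^2\ge1/792$.

Finally, let $x\notin B$ and $\bar x\in\Omega$. An element of $F(x)$ equals $u+t\bar x/\|\bar x\|$ with $u\in F(\bar x)$ and $t>0$. By Lemma 7,

$$\langle u,\bar x\rangle\ge\langle u,x^*\rangle\ge-\tfrac12\|u\|\|\bar x\|.$$

The squared norm of this element is therefore at least

$$\|u\|^2-t\|u\|+t^2\ge\tfrac34\|u\|^2\ge\tfrac1{1056}>40^{-2}.\qquad∎$$

Lemmas 7 and 8 show that the problem (5) belongs to $\mathcal P(60,\sqrt N,7\sqrt m,m+1)$.

We now define the selection $G$. Given $x$, compute $p$ and the $q_l$ at $\bar x$. Let $n$ be the least index such that $q_l\le1/2$ for all $l\ge n$, and take $n=N$ if there is none. Scan $i=1,\dots,m$ in order.

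- At the first $i$ with $s_{n,i}p_i\ge0$, stop and put $\sigma=s_{n,i}$.
- If there is no such $i$, we say that the scan *fails*, and we put $i=1$, $\sigma=-s_{n,1}$.

Set $G(x)=U_{i,\sigma}(x)$. For $m=0$, let $G$ be the single field.

In both cases $\sigma p_i\ge0$. So, whenever $\bar x\in\Omega$,

$$G(x)=\sigma\sqrt m\,e_i-\sum_{l\le n}(1-\sigma s_{l,i})a_lb_l+9(x-\bar x). \tag{9}$$

For $m\geq1$, the coefficient of $b_n$ in (9) is zero unless the scan fails. The oracle thus conceals the next direction of the chain until a query matches all $m$ signs.

**Lemma 9.** *Let $Q\le N\max\{m,1\}/20$ and $d=N+80(Q+1)N^2$. For every randomized algorithm making at most $Q$ calls to $G$, there are hidden data for which its output $\hat x$ satisfies $\Pi_B(\hat x)\in\Omega$ with probability at least $3/5$.*

*Proof.* Choose the orthonormal frame uniformly at random, and choose the signs independently and uniformly. We run the algorithm against a simulated oracle that uncovers the data in order. At each moment, this oracle has uncovered $s_1,\dots,s_j$, the vectors $b_1,\dots,b_j$, and an initial part of $s_{j+1}$. Initially $j=0$, and the simulation is aborted if $j$ reaches $N/2$.

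Given a query $x$, the simulated oracle pretends that $q_l=0$ for $l>j$. It computes the resulting index $n\le j+1$ and performs the scan, uncovering further signs only as the scan reaches them. If $s_{j+1}$ becomes completely uncovered, it uncovers $b_{j+1}$ and increases $j$. It then returns (9). For $m=0$, it simply uncovers $b_{j+1}$ at each call.

This answer uses only uncovered data. Indeed, for $m\ge1$ the vector $b_{j+1}$ is needed only after a failed scan of $s_{j+1}$, and such a scan uncovers all of $s_{j+1}$.

Consequently, every query and the output are functions of the random seed and of the data uncovered so far. Conditionally on these, the remaining signs are independent and uniform. Also, each $b_l$ with $l>j$ is uniform on the unit sphere of the orthogonal complement of $b_1,\dots,b_j$ in $\mathbb R^d$.

Let $m\ge1$. Each newly uncovered sign stops the scan with conditional probability at least $1/2$. So a call uncovers at most two signs in expectation. Aborting requires $mN/2$ signs, and by Markov's inequality it has probability at most $4Q/(mN)\le1/5$. For $m=0$ the simulation is never aborted, since $Q<N/2$.

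For a query or output $x$ and an index $l>j$, Chebyshev's inequality gives

$$\Pr\big(\langle\bar x,b_l\rangle>1/2\big)\le\frac{16N}{d-N}.$$

There are at most $(Q+1)N$ such events, so their union has probability at most $1/5$.

With probability at least $3/5$, the simulation is not aborted and none of these events occurs. In that case all projected queries and the projected output lie in $\Omega$. By (9) and induction, the simulated answers then equal those of $G$. Averaging over the hidden data completes the proof. ∎

**Theorem 10.** *Let $LR\ge4000\varepsilon$. On $\mathcal P(L,R,D,k)$,*

$$Q_{\rm plain}\ge c_0\Lambda\Big(1+\min\Big\{k,\frac{\bar D^2}{\varepsilon^2}\Big\}\Big),\qquad Q_{\rm near},\,Q_{\rm supp}\ge c_0\Lambda.$$

*These bounds hold already for continuous finite-dimensional problems with a unique solution and polytopes as subdifferentials.*

*Proof.* Put $\beta=2400\varepsilon/L$. Let $N$ be the largest even integer not exceeding $(R/\beta)^2$. Then $N\ge2$ and $N\ge(R/\beta)^2/2$. Take

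$$m=\min\big\{N,\ [k-1]_+,\ \lfloor(D/(280\varepsilon))^2\rfloor\big\}.$$

Replace (5) by $40\varepsilon\beta f(x/\beta,y/\beta)$, whose diagonal subdifferential is $40\varepsilon F(x/\beta)$. By Lemmas 7 and 8, the new problem belongs to $\mathcal P(L,R,D,k)$; recall that $F$ is single-valued if $m=0$.

By Lemmas 8 and 9, an algorithm with at most $N\max\{m,1\}/20$ calls fails on one of these problems with probability at least $3/5$. This gives the first bound. For the other two, take $m=0$, in which case the three oracles coincide. ∎

## 4. Subgradient projection algorithms

In this section, we first give an algorithm for a plain oracle. It is designed to save oracle calls, and we do not count the work of computing centroids. Put

$$D_1=\min\{D,2LR\},\qquad\eta=\frac\varepsilon4,\qquad\delta=\frac{\varepsilon}{16L},$$

$$T=\Big\lceil C_0\Big(1+\min\Big\{k\ln\Big(2+\frac{D_1}\varepsilon\Big),\frac{D_1^2}{\varepsilon^2}\Big\}\Big)\Big\rceil,\qquad C_0=25600.$$

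Let $\mu$ be the Gaussian measure with $s^2=8/T$.

The sets $P_t$ below are defined by finitely many vectors, and their measures and centroids are computed in the span of these vectors. Since $\mu$ is a product measure, any larger finite-dimensional subspace gives the same result. We use this fact freely in the analysis.

**Algorithm A.** Start from $x=0$.

*Step 1.* Set $P_1=H$ and $v_1=0$. For $t=1,\dots,T$, compute $g_t=G(x-\delta v_t)$. If $g_t=0$, output $x-\delta v_t$ and stop. Otherwise put

$$P_{t+1}=P_t\cap\{v:\langle g_t,v-v_t\rangle\ge0\},$$

and let $v_{t+1}$ be the $\mu$-centroid of $P_{t+1}$.

*Step 2.* Find weights $\lambda_t\ge0$ with sum $1$ such that $\bar g=\sum_t\lambda_tg_t$ satisfies

$$\|\bar g\|\le\eta+\sum_t\lambda_t\langle g_t,v_t\rangle. \tag{10}$$

*Step 3.* If $\|\bar g\|\le2\eta$, output $x$ and stop. Otherwise replace $x$ by $x-\frac\delta2\,\bar g/\|\bar g\|$ and go to Step 1.

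**Lemma 11.** *Let the problem belong to $\mathcal P(L,R,D,k)$, let $\|x-x^*\|\le R$, and suppose that Step 1 does not stop. Then $\operatorname{dist}(g_t,F(x))\le\eta$ for all $t\le T$, and weights satisfying (10) exist.*

*Proof.* By Lemma 5(a),

$$\mu(P_t)\ge e^{-(t-1)},\qquad \mu(P_{T+1})\le(1-1/e)^T\le e^{-0.45T}.$$

Lemma 5(c) gives $\|v_t\|\le s\sqrt{2T}=4$. Hence $\operatorname{dist}(g_t,F(x))\le4L\delta=\eta$.

Suppose that no weights satisfy (10). By the minimax theorem, there is $v$ in the span of the $g_t$ such that $\|v\|\le1$ and $\langle g_t,v-v_t\rangle\ge\eta$ for all $t$. Put

$$K=\{w:|\langle g_t-g_1,w\rangle|\le\eta\ \ \forall t\le T\},\qquad A=\{w\in K:\langle g_1,w\rangle\ge0\}.$$

Then $A+v\subset P_{T+1}$, and $\mu(A)\ge\mu(K)/2$ by symmetry. Lemma 5(d) yields

$$\mu(K)\le2\big(e^{-0.45T}e^{T/8}\big)^{1/2}\le2e^{-0.16T}. \tag{11}$$

We now bound $\mu(K)$ from below. Write $g_t-g_1=h_t+h_t'$, where $h_t\in F(x)-F(x)$ and $\|h_t'\|\le2\eta$. By (A3) and Lemma 4(a), $\|h_t\|\le D_1$. The set $K$ contains the intersection of the slabs

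$$|\langle h_t,w\rangle|\le\eta/2,\qquad|\langle h_t',w\rangle|\le\eta/2\qquad(t\le T).$$

By Chebyshev's inequality, each slab of the second kind has measure at least $1-128/T\ge0.98$. There are two cases.

*Case 1: $T\ge C_0D_1^2/\varepsilon^2$.* Each slab of the first kind has measure at least $1-512D_1^2/(T\varepsilon^2)\ge0.98$. Lemma 5(b) gives $\mu(K)\ge e^{-0.042T}$, which contradicts (11).

*Case 2: $T<C_0D_1^2/\varepsilon^2$.* Then $D_1>0$, $k$ is finite, and $T\ge C_0(1+k\ln(2+D_1/\varepsilon))$. Choose an orthonormal basis $\{o_i\}$, with at most $k$ elements, of the span of $F(x)-F(x)$. All the inequalities of the first kind follow from

$$|\langle o_i,w\rangle|\le\frac{\eta}{2D_1\sqrt k}\quad\text{for all }i.$$

Since $T\ge8k$, we have $s\sqrt k\le1$. A standard normal variable lies in $[-t,t]$ with probability at least $\frac12\min\{1,t\}$. So each of these slabs has measure at least $(2+16D_1/\varepsilon)^{-1}$. By Lemma 5(b),

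$$\mu(K)\ge e^{-0.021T}(2+16D_1/\varepsilon)^{-k}\ge e^{-0.021T}(2+D_1/\varepsilon)^{-5k}\ge e^{-0.022T}.$$

This also contradicts (11). ∎

**Theorem 12.** *Let $LR\ge4000\varepsilon$. On $\mathcal P(L,R,D,k)$, the deterministic Algorithm A gives*

$$Q_{\rm plain}\le C_1\Lambda\Big(1+\min\Big\{k\ln\Big(2+\frac{\bar D}\varepsilon\Big),\frac{\bar D^2}{\varepsilon^2}\Big\}\Big).$$

*Consequently, $Q_{\rm plain}=\Theta(\Lambda(1+\bar D^2/\varepsilon^2))$ if $k\ge\bar D^2/\varepsilon^2$. In particular, $Q_{\rm plain}=\Theta(\Lambda^2)$ on $\mathcal P(L,R,\infty,\infty)$.*

*Proof.* An output in Step 1 is a solution. Since $F(x)$ is convex, Lemma 11 gives $\operatorname{dist}(\bar g,F(x))\le\eta$. So an output in Step 3 satisfies $\operatorname{dist}(0,F(x))\le3\eta<\varepsilon$.

Suppose that the algorithm continues. Apply (3) at the points $x-\delta v_t$, average with the weights $\lambda_t$, and use (10). This gives

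$$\langle\bar g,x-x^*\rangle\ge\delta\sum_t\lambda_t\langle g_t,v_t\rangle\ge\delta(\|\bar g\|-\eta)\ge\frac\delta2\|\bar g\|.$$

By Lemma 4(b), $\|x-x^*\|^2$ decreases by at least $\delta^2/4$. Hence $\|x-x^*\|\le R$ throughout, and there are at most $1024\Lambda+1$ rounds of $T$ calls each. The remaining assertions follow from Theorem 10. ∎

The first part of the next proof is the iteration of (Thang, 2023) with no inertia, a constant step size and unit relaxation. The second part shows that the projection onto $F(y)$ can be avoided.

**Theorem 13.** *Let $LR\ge4000\varepsilon$. On $\mathcal P(L,R,D,k)$, both $Q_{\rm near}$ and $Q_{\rm supp}$ are $\Theta(\Lambda)$.*

*Proof.* The lower bounds are in Theorem 10. Both algorithms below start from $x=0$. Each round begins by obtaining some $u\in F(x)$ with one call, and the algorithm stops if $\|u\|\le\varepsilon$.

*Nearest-point oracle.* Put $y=x-u/(2L)$ and $g=\Pi_{F(y)}(u)$. Then $\|g-u\|\le\|u\|/2$, so the angle between $g$ and $u$ is at most $\pi/6$. By Lemma 4(b), a step of length $\sqrt3\|u\|/(4L)$ along $-g$ decreases $\|x-x^*\|^2$ by at least $3\varepsilon^2/(16L^2)$. At most $11\Lambda+1$ calls are made.

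*Support oracle.* Within a round we maintain the inequality $\operatorname{dist}(u,F(x))\le\|u\|/4$. Put $y=x-u/(4L)$, and let $g$ maximize $\langle\cdot,u\rangle$ on $F(y)$. Since $\operatorname{dist}(u,F(y))\le\|u\|/2$, we have $\langle g,u\rangle\ge\|u\|^2/2$.

If $\|g\|>2\|u\|$, replace $u$ by $g$ and repeat. The maintained inequality survives, because $\operatorname{dist}(g,F(x))\le\|u\|/4\le\|g\|/4$. Only finitely many replacements occur, since $\|g\|\le LR+\|u\|/4$ by Lemma 4(a).

If $\|g\|\le2\|u\|$, then $\langle g,x-y\rangle/\|g\|\ge\|u\|/(16L)$. Take a step of length $\|u\|/(16L)$ along $-g$ and end the round.

A round with $j$ replacements uses $j+2\le2\cdot4^j$ calls. By Lemma 4(b), it decreases $\|x-x^*\|^2$ by at least $4^j\varepsilon^2/(256L^2)$. So at most $512\Lambda+1$ calls are made. ∎

We finally return to full pseudomonotonicity. The monotone part of the next lemma is classical (Kenderov, 1975). See Hadjisavvas (2003) for related single-valuedness results on pseudomonotone operators.

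**Lemma 14.** *Let $C$ be any nonempty closed convex set, let $f$ be pseudomonotone on $H$, and assume (1). For each $x\in C$, either $F(x)=\{0\}$, or the elements of $F(x)$ are nonzero and are positive multiples of each other. If $f$ is monotone on $H$, then $F(x)$ is a singleton.*

*Proof.* Let $u,u'\in F(x)$ and $h\in H$. By (1), there are $g_t\in F(x+th)$ with $g_t\to u'$ as $t\downarrow0$.

If $\langle u,h\rangle\ge0$, then $f(x,x+th)\ge0$, and so

$$-t\langle g_t,h\rangle\le f(x+th,x)\le0.$$

Thus $\langle u,h\rangle\ge0$ implies $\langle u',h\rangle\ge0$, which means that $u'$ is a nonnegative multiple of $u$. Exchanging $u$ and $u'$ proves the first assertion.

If $f$ is monotone, then $t\langle u-g_t,h\rangle\le f(x,x+th)+f(x+th,x)\le0$. Hence $\langle u-u',h\rangle\le0$ for all $h$, and $u=u'$. ∎

**Theorem 15.** *Let $C=H$, let $f$ be pseudomonotone, and assume (1) and the existence of a solution of norm at most $R$. Then a point $x$ with $\operatorname{dist}(0,F(x))\le\varepsilon$ can be found deterministically with at most $11\Lambda+2$ calls to any plain oracle.*

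*Proof.* Start from $x=0$. Compute $u=G(x)$, and stop if $u=0$. Otherwise put

$$y=x-\frac{\varepsilon}{2L}\frac u{\|u\|},\qquad g=G(y).$$

If $g\ne0$ and its angle with $u$ is at most $\pi/6$, take a step of length $\sqrt3\varepsilon/(4L)$ along $-g$ and repeat. Otherwise output $x$. By Lemma 4(b), at most $16\Lambda/3$ steps are taken.

Suppose that $\operatorname{dist}(0,F(x))>\varepsilon$. Then $\|u\|>\varepsilon$, and $F(y)$ contains a vector $g'$ with $\|g'-u\|\le\varepsilon/2$. This vector is nonzero and makes an angle of at most $\pi/6$ with $u$. By Lemma 14, the same holds for $g$. So the algorithm does not stop at $x$. ∎

## 5. Examples

The following examples show what condition (1) permits under the original assumptions.

**Example 1.** In Example 1 of (Thang, 2023), $C=\{x:\langle a,x\rangle=q\}$ with $a\neq0$. The bifunction is a positive multiple of $h(y)-h(x)$, where

$$h(x)=\tfrac12\|x\|^2+\max\{q,\langle a,x\rangle\}.$$

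This bifunction is monotone, and $F(x)$ is a nondegenerate segment at every $x\in C$. By Lemma 14, condition (1) fails. The Lipschitz estimate is checked there only for $x,y\in C$, whereas (1) also involves points outside $C$.

**Example 2.** Let $C=H$ and

$$f(x,y)=\max\{\langle x,y-x\rangle,\,2\langle x,y-x\rangle\}.$$

This bifunction is pseudomonotone, and $F(x)=\{tx:1\le t\le2\}$ satisfies (1) with $L=2$. So set-valued subdifferentials do occur under the original assumptions, but their elements differ only in length.

By contrast, for $m\ge1$ the problem (5) has $0\in\Omega$, and $F(0)$ contains vectors whose components in $\mathbb R^m$ are $\sqrt m\,e_1$ and $-\sqrt m\,e_1$. By Lemma 14, this problem is not pseudomonotone on $H$. It does satisfy the inequality $f(y,x^*)\le0$ used in the convergence proof of (Thang, 2023), together with all the other assumptions on $f$ made there.

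## 6. Conclusions

We have measured the value of the selection step (2) for unconstrained problems satisfying (1). Under pseudomonotonicity on the whole space, the step can be omitted while keeping the bound $O((LR/\varepsilon)^2)$. Under pseudomonotonicity with respect to the solution set, it can be replaced by linear maximization. Omitting it altogether then raises the optimal dimension-free complexity from $\Theta((LR/\varepsilon)^2)$ to $\Theta((LR/\varepsilon)^4)$.

For subdifferentials of dimension $k\le\bar D^2/\varepsilon^2$, the loss is of order $1+k$, up to a factor $\ln(2+\bar D/\varepsilon)$. We do not know whether this logarithm is necessary. The lower bounds apply to any class of constrained problems that contains the unconstrained ones, while our upper bounds are proved only for $C=H$.
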